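# Support Selection on Arbitrary Graphs: Almost-Sure Minimal Repairs and a Tower Law for Smooth DAG Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous DAG learning relies on the gradient of an acyclicity constraint to decide which edges disappear. The time this decision takes is known for an isolated cycle, where it follows a power law. For arbitrary graphs, we determine whether the decision is made and how long it can take. The results cover every smooth exact constraint of the squared weights that vanishes to the least possible order, including NOTEARS and DAGMA.

Almost every trajectory that converges to a DAG deletes an inclusion-minimal set of edges, and it converges exponentially. From a dense start it therefore selects a total order. This remains true under any smooth score with exponentially decaying weight.

The worst-case selection time is a tower of exponentials of height $\Theta(m)$ on $m$ candidate edges. If the initial weights are at least a power of $\varepsilon$ and are randomly perturbed by one percent, the time is at most an $m$-fold exponential of $1/\varepsilon$ with high probability. On an explicit graph it exceeds an $(m/16-1)$-fold exponential for every such perturbation. The lower bound also holds for gradient descent and for least-squares continuation from zero. Towers first appear when a minimal cycle completion has three edges.

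## 1 Introduction

Gradient-based structure learning replaces the search over DAGs by a smooth function $h\ge0$ that vanishes exactly on acyclic supports. The standard choices are
$$h_{\exp}(W)=\operatorname{tr}e^{W\circ W}-d,\qquad h_{\rm ldet}(W)=-\log\det(I-W\circ W),$$
used by NOTEARS (Zheng et al., 2018) and DAGMA (Bello et al., 2022). Continuation lowers the weight of a score $\mathcal L$ geometrically relative to $h$. In continuous time this reads
$$\dot W=-\nabla h(W)-\mu(t)\nabla\mathcal L(W),\qquad |\mu(t)|\le\mu_0e^{-\gamma t},\quad\gamma>0.\tag{1}$$
We call the case $\mu=0$ the *feasibility flow*.

Wu et al. (2026) asked what such a constraint contributes to the choice of support. They proved that $h$ vanishes to order at least $2q$ when $q$ edges are needed to close a cycle. They also found exponentially many symmetric manifolds on which the feasibility flow never separates competing deletions. For one isolated cycle, they showed that a gap $\varepsilon$ between two edges is resolved in time $\Theta(\varepsilon^{-1})$, or another power after a change of penalty.

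Two questions remain when cycles share edges. First, the flow might fail to choose on a set of positive measure, shrinking all competing edges to zero together. Second, it might choose only after a time unrelated to the local Taylor order. We answer both.

- **The constraint almost always chooses.** If $h$ attains the order $2q$, almost every trajectory that converges to a DAG ends at a maximal acyclic subgraph (Theorem 4.4). Exactness alone does not suffice (Remark 4.5).
- **The time is at most a tower of height $m$** (Theorem 4.2). Near a DAG whose minimal completions have at most two edges, it is at most a power (Corollary 4.6).
- **A tower of height linear in $m$ occurs** (Theorem 5.1). The example has completions of at most three edges and is stable under one-percent changes of every weight. Two competing edges keep one ranking for a tower of time, and then the ranking reverses.

The usual route to an almost-sure statement is the stable manifold theorem (Lee et al., 2016; Mooij and Kryven, 2024). It does not apply here, because the limits to be excluded are Lyapunov-stable global minimizers of $h$. We use near-conservation of volume in logarithmic coordinates, an idea from population dynamics (Kerner, 1957; Hofbauer and Sigmund, 1998). A curvature bound lets us discard fast coordinates and repeat the volume argument on the others. Appendix B compares the closest results.

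## 2 Setup and Scope

Let $F$ be a loopless directed graph with $d$ nodes and $m$ edges. It may be complete or may come from a screen. For $W\in\mathbb R^F$, write $x=W\circ W$ and $x^J=\prod_{e\in J}x_e$. Cycles are simple and directed.

A *repair* is an edge set whose deletion leaves a DAG. For acyclic $S\subseteq F$, a *minimal completion* is an inclusion-minimal $G\subseteq F\setminus S$ such that $S\cup G$ is cyclic. The *completion width* is the largest size of such a $G$. An edge outside $S$ is *blocked* if it is a completion by itself, and *free* otherwise. Thus $S$ is maximal acyclic, and $F\setminus S$ is a minimal repair, exactly when no edge is free.

**Definition 2.1 (Sharp constraints).** Let $h(W)=\Phi(W\circ W)$, where $\Phi$ is $C^\infty$ on an open set containing every acyclic $x\ge0$. We call $h$ *sharp* if:

1. $h\ge0$, with equality exactly on acyclic supports;
2. $\partial_G\Phi(x)>0$ whenever $x\ge0$ is acyclic and $G$ is a minimal completion of its support, where $\partial_G=\prod_{e\in G}\partial_{x_e}$.

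The second condition says that $h$ has order exactly $2|G|$ along $G$. This is the least order allowed by Wu et al. (2026, Theorem 5.2). Restriction to a subgraph preserves sharpness.

A *walk constraint* is $\sum_{k\ge2}c_k\operatorname{tr}((W\circ W)^k)$, with $c_k\ge0$ and with $c_k>0$ for $k\le d$. Its domain consists of the $W$ for which the spectral radius of $W\circ W$ is below the radius of convergence, assumed positive. Walk constraints are sharp and include NOTEARS and DAGMA.

We take $\mathcal L\in C^2$ and $\mu$ piecewise continuous. For a walk constraint, $\partial_e\Phi\ge0$ and $\sum_ex_e\partial_e\Phi\ge2h$. A trajectory of (1) in a compact subset of the domain therefore satisfies $\dot x_e\le C|\mu|$ and $\sum_e\dot x_e\le-8h+C|\mu|$, so it converges to a DAG. For $\mu=0$ compactness is automatic, since every $x_e$ is nonincreasing.

**Definition 2.2 (Selection time).** If $W(t)$ converges to a matrix with support $S$, set
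$$T_{\rm sel}=\inf\Big\{t:\ \max_{e\notin S}|W_e(t')|\le\tfrac12\min_{e\in S}|W_e(t')|\ \text{ for all }t'\ge t\Big\}.$$

The feasibility flow preserves zeros and commutes with sign changes. Its restriction to $F$ is thus the full-matrix flow from a matrix with support $F$, and we may assume $W(0)>0$.

Fix a compact subset $\mathcal B$ of the domain and a number $N$. The associated *regular set* $\mathcal A$ consists of the $W(0)>0$ whose feasibility trajectory stays in $\mathcal B$ and has $\int_0^\infty h\,dt\le N$. For a walk constraint, every box $\{0<W_e\le R_e\}$ in the domain lies in a regular set.

In Sections 3 and 4, positive constants $c,C$ depend only on $F,h,\mathcal B,N$. *Logarithmic volume* is the measure $\prod_e dx_e/x_e$. Finally, $\exp_k$ denotes the $k$-fold iterated exponential.

## 3 Cycle Flux and Logarithmic Volume

Wu et al. (2026, Theorem 3.3) place the Taylor jets of an exact constraint in the ideal generated by minimal completions. We need a version for the function itself, with positive coefficients.

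**Lemma 3.1 (Normal forms).** *Let $h$ be sharp and $x\ge0$.*

*(a) Near an acyclic point with support $S$, we have $\Phi=\sum_Ga_Gx^G$, summed over the minimal completions of $S$. Each $a_G$ is smooth and equals $\partial_G\Phi$ where the coordinates outside $S$ vanish.*

*(b) Throughout the domain, $\Phi=\sum_\Gamma a_\Gamma x^\Gamma$, summed over the cycles of $F$, with smooth $a_\Gamma>0$.*

*Proof.* For every $e\notin S$, apply the identity $f=f|_{x_e=0}+(f-f|_{x_e=0})$. This gives
$$\Phi=\sum_{J\subseteq F\setminus S}x^J\int_{[0,1]^J}\partial_J\Phi(x_S,t\circ x_J,0)\,dt .$$
The $J$-term is an alternating sum of values of $\Phi$ at points supported in $S\cup J$. It therefore vanishes if $S\cup J$ is acyclic. Assigning each remaining $J$ to a minimal completion inside it proves (a).

For (b), put $P=\sum_\Gamma x^\Gamma$. Near a cyclic point, take $a_\Gamma=\Phi/P$. Near an acyclic point, apply (a) to $\Phi$ and to $P$. For small $\delta>0$, this writes $\Phi-\delta P$ as a positive combination of the $x^G$. By minimality, $G\subseteq\Gamma\subseteq S\cup G$ for some cycle $\Gamma$, so $x^G$ is locally a positive smooth multiple of $x^\Gamma$. Hence (b) holds locally with all $a_\Gamma\ge\delta$. A partition of unity joins the local representations. ∎

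The feasibility flow is $\dot x_e=-4x_e\partial_e\Phi$. By (b), on compact sets it takes the form
$$\dot x_e=-x_e\big(r_e+O(h)\big),\qquad r_e=4\sum_{\Gamma\ni e}a_\Gamma x^{\Gamma\setminus e}\in[0,C].\tag{2}$$
A repair $D$ meets every cycle. Thus, for every edge $e$,
$$x_er_e\le4h\le\sum_{f\in D}x_fr_f.\tag{3}$$

**Lemma 3.2 (Local stability).** *Let $W^*$ be a DAG with support $S$, and put $s=\sum_{e\notin S}x_e$. A feasibility trajectory starting close enough to $W^*$ satisfies $\int_0^\infty h\le s(0)$ and $\|x(t)-x(0)\|=O(s(0))$. In particular, every positive trajectory converging to a DAG starts in some regular set.*

*Proof.* Near $W^*$, equations (2) and (3) give $\dot s\le-4h+Csh\le-h$ and $|\dot x_e|\le Ch$. Integrate. ∎

**Lemma 3.3 (Survival of an edge).** *Trajectories from $\mathcal A$ converge to DAGs. For $t\le t'\le\infty$,*
$$x_e(t')\asymp x_e(t)\exp\Big(-\int_t^{t'}r_e\Big),\tag{4}$$
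$$x_e(\infty)\ge c\,x_e(t)-C\,h(W(t))^{1/d}.\tag{5}$$

*Proof.* Convergence and (4) follow from (2) and $\int h\le N$. The same integral bound forces $h=0$ at the limit.

Every cycle has $x^\Gamma\le Ch$. Hence the edges with $x_f(t)\le Ch(W(t))^{1/d}$ form a repair $D$. By (4),
$$\int_t^\infty x_fr_f\le Cx_f(t),\qquad \int_t^\infty x_er_e\ge c\,x_e(t)-Cx_e(\infty).$$
Integrating (3) gives (5). ∎

**Lemma 3.4 (Volume and curvature).** *On compact subsets of the domain:*

*(a) in the coordinates $\log x_e$, the feasibility field has divergence $O(h)$;*

*(b) $\nabla^2h\succeq-\big(\tfrac12\max_er_e+Ch\big)I$.*

*Proof.* The divergence is $-4\sum_ex_e\partial_e^2\Phi$. Since each $x^\Gamma$ is squarefree,
$$x_e\partial_e^2\Phi=\sum_\Gamma x^\Gamma\big(x_e\partial_e^2a_\Gamma+2\cdot\mathbf 1_{e\in\Gamma}\,\partial_ea_\Gamma\big)=O(h).$$
For (b), regard $g=a_\Gamma x^\Gamma$ as a function of $W>0$. Then
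$$\nabla^2g\succeq g\,\nabla^2\log g\succeq-CgI-2\operatorname{diag}\big(\mathbf 1_{e\in\Gamma}\,g/x_e\big).$$
Sum over $\Gamma$, and extend by continuity and sign symmetry. ∎

By (a) and Liouville's formula, the flow changes the logarithmic volume of a subset of $\mathcal A$ by a bounded factor, uniformly in time.

## 4 Almost-Sure Selection

A trajectory that never chooses must approach its limit at a polynomial rate. Such trajectories explore too little logarithmic volume to be common.

**Lemma 4.1 (Slow windows are rare).** *Let $M=(3d+m+2)^m$. For all large $T$, the points of $\mathcal A$ satisfying*
$$\min_ex_e(0)\ge e^{-T},\qquad h(W(t))\ge t^{-3d}\quad\text{for all }t\in[T,T^M]$$
*have logarithmic volume at most $1/T$.*

*Proof.* For $0\le j\le m$, put
$$t_j=T^{(3d+m+2)^j},\qquad \eta_j=\exp\big(-(m+2)^{m-j}T\big).$$

*Separation of scales.* Let $J_j$ be the set of edges with $x_e\le\eta_j$ at some time in $[0,t_j]$. These sets increase with $j$. If $J_m=F$, then (4) gives $h(W(t_m))\le Ce^{-T}<t_m^{-3d}$, which is excluded. Hence $J_j=J_{j+1}$ for some $j<m$.

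Fix this index $j$ and the common set $J$. Put $I=F\setminus J$ and $\eta=\eta_{j+1}$. On $[t_j,t_{j+1}]$,
$$x_e>\eta\quad(e\in I),\qquad x_e\le C\eta^{m+2}\quad(e\in J).$$

*Removing the fast coordinates.* Let $h_I$ be the restriction of $h$ to $\mathbb R^I$. Let $V$ be its feasibility trajectory with $V(t_j)=W_I(t_j)$. The vector $W_I$ solves the same equation up to an error $O(\eta^{m+2})$. While $\|V-W_I\|\le\eta$, apply Lemma 3.4(b) to $h_I$ on the segment between them. Since $r_e$ and $h$ are Lipschitz,
$$\frac{d}{dt}\|V-W_I\|\le\Big(\tfrac12\sum_{e\in I}r_e+Ch+C\eta\Big)\|V-W_I\|+C\eta^{m+2},$$
where $r_e$ and $h$ are evaluated at $W(t)$. By (4), the bracket integrates to at most $\frac m2\log(1/\eta)+C$. Gronwall's inequality gives
$$\|V-W_I\|\le Ct_m\eta^{2+m/2}<\eta/2 .$$
This bound therefore holds on all of $[t_j,t_{j+1}]$.

Consequently $W_I(t_j)$ belongs to the set $E$ of points with the following two properties. First, $h_I\ge t_j^{-3d}/2$ at the point. Second, for a duration $t_{j+1}-t_j$, its trajectory stays in a fixed compact neighborhood of $\mathcal B$, has all entries at least $\sqrt\eta/2$, and has $\int h_I\le N+1$.

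*Counting volume.* Put $\sigma=4(N+1)t_j^{3d}$. The images of $E$ at times $0,\sigma,2\sigma,\dots\le t_{j+1}-t_j$ are disjoint. Otherwise a trajectory from $E$ would lie in $E$ at a time at least $\sigma$. Since $h_I$ decreases along the flow, its integral would then be at least $2(N+1)$.

By Lemma 3.4(a), each image has volume at least $c\operatorname{vol}(E)$. All of them lie in a box of volume $(CT)^{|I|}$. Thus
$$\operatorname{vol}(E)\le CT^{|I|}\,t_j^{3d}/t_{j+1}.$$
At time $t_j$, the coordinates $x_e$ with $e\in J$ lie in $[e^{-Ct_j},C]$ by (4). So $W(t_j)$ lies in a set of volume at most $Ct_j^{m+3d}/t_{j+1}=Ct_j^{-2}$. Lemma 3.4(a) transfers this bound to the initial points. Summing over the at most $m2^m$ pairs $(j,J)$ gives $C/T^2\le1/T$. ∎

Each time $h$ falls below the slow-window bound, one more edge is certain to survive.

**Theorem 4.2 (Selection-time upper bound).** *Let $h$ be sharp and let $\mathcal A$ be a regular set. For all large $\tau$, there is an exceptional set of logarithmic volume at most $e^{-\tau}$ with the following property. Every other point of $\mathcal A$ with $\min_ex_e(0)\ge e^{-\tau}$ flows to a maximal acyclic subgraph of $F$, and*
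$$T_{\rm sel}\le\exp_m(\tau^{d+3}).$$

*Proof.* Put $\tau_0=\tau$, $\tau_{k+1}=\exp(\tau_k^{d+2})$ and $T_k=\exp(\tau_k^{d+1})$. Discard the sets of Lemma 4.1 for $T=T_0,\dots,T_{m-1}$. Their total volume is at most $m/T_0\le e^{-\tau}$.

Suppose that $S$ is a set of $k$ edges with $x_e(\infty)\ge1/\tau_k$, starting from $S=\varnothing$. Then $S$ is acyclic. By (4), its edges satisfy $x_e\ge c/\tau_k$ at all times. Every edge $f$ blocked by $S$ thus has $r_f\ge c\tau_k^{-d}$. The sum $\beta$ of $x_f$ over blocked edges obeys
$$\beta(t)\le C\exp(-c\tau_k^{-d}t).\tag{6}$$
If $S$ is maximal, it is the limit support, and (6) gives $T_{\rm sel}\le\tau_k^{d+1}$.

Otherwise $k<m$. Let $s>0$ be the sum of $x_e$ over free edges. Every cycle through a free edge $e$ contains another edge outside $S$, so $r_e\le C(s+\beta)$. By (2), $(1/s)'\le C+C(\beta+h)/s$. Hence
$$\frac1{s(t)}\le C\Big(\frac1{s(0)}+t\Big)\exp\Big(C\int_0^\infty\beta\Big).\tag{7}$$
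Here $\int\beta\le C\tau_k^d$ and $1/s(0)\le e^{\tau_k}$. For every $t\ge T_k$, some free edge therefore has $x_e(t)\ge t^{-2}$.

Our initial point was not discarded, so $h(W(t))<t^{-3d}$ at some $t\in[T_k,T_k^M]$. Applying (5) at that time to the largest free edge gives
$$x_e(\infty)\ge ct^{-2}-Ct^{-3}\ge T_k^{-3M}\ge1/\tau_{k+1}.$$
Add $e$ to $S$ and repeat. The process stops with $k\le m$. Finally, $\tau_{k+1}^{d+3}\le\exp(\tau_k^{d+3})$, which gives the stated bound. ∎

**Corollary 4.3 (Randomly perturbed weights).** *Suppose that $\min_eW_e^\varepsilon\ge\varepsilon^a$ for a fixed $a>0$, and that all entrywise one-percent perturbations of all $W^\varepsilon$ lie in one regular set. Multiply the entries by independent uniform factors in $[0.99,1.01]$. For small $\varepsilon$, we have $T_{\rm sel}\le\exp_m(1/\varepsilon)$ with probability at least $1-\varepsilon$.*

*Proof.* The law has bounded density with respect to logarithmic volume. Take $\tau=(2a+2)\log(1/\varepsilon)$. ∎

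**Theorem 4.4 (Almost-sure minimal repair).** *Let $h$ be sharp, and let $\mathcal L$ and $\mu$ be as in (1). For Lebesgue-almost every $W(0)\in\mathbb R^F$, if the trajectory converges to a DAG, then that DAG is maximal acyclic in $F$ and the convergence is exponential. For complete $F$, the limit orients every pair of nodes and defines a total order.*

*Proof.* Let $\mu=0$. By Lemma 3.2, countably many sets of the form $\mathcal A\cap\{\min_ex_e\ge e^{-n}\}$ cover the positive initial points that flow to DAGs. In each of them, the points with a nonmaximal limit have volume at most $e^{-\tau}$ for every large $\tau$. They therefore form a null set. Appendix A.1 reduces general $\mu$ to this case.

At a maximal limit, every deleted edge $f$ has $\partial_f\Phi>0$. Since $\dot W_f=-2W_f\partial_f\Phi+O(e^{-\gamma t})$, it decays exponentially. Each surviving edge has $\dot W_e=O(\sum_fx_f+e^{-\gamma t})$, with the sum over deleted edges. So it also converges exponentially. ∎

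**Remark 4.5 (Sharpness cannot be dropped).** The constraint $h_{\exp}(W\circ W)$ is smooth and exact. Use the five-candidate graph of Wu et al. (2026). It has edges $a_i\to b_i$ with small squared weights $x_i$, and edges $b_i\to a_j$ for $i\ne j$ with weights near one.

Lemma 3.1(a) for $h_{\exp}$ gives $\Phi=\sum_{i<j}a_{ij}x_i^2x_j^2$, with all $a_{ij}$ near one constant $A>0$. As in Lemma 3.2, the large weights barely move and $\Phi\to0$. While $\max_ix_i\le2\min_ix_i$, the rate $-\dot x_i/x_i$ is within five percent of $8Ax_i\sum_{j\ne i}x_j^2$. At ratio two, this expression for a largest coordinate is at least $8/7$ times that for a smallest. A ratio below two therefore stays below two. All five edges vanish on an open set of initial points, although any one of them could be kept.

**Corollary 4.6 (Width two gives a power law).** *Let $h$ be sharp and let $W^*$ be a DAG of completion width at most two. There are a neighborhood of $W^*$ and a constant $C$ such that, for small $\varepsilon$ and outside logarithmic volume $\varepsilon$, every initial point in it with $\min_ex_e\ge\varepsilon$ has $T_{\rm sel}\le\varepsilon^{-C}$.*

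*Proof.* By Lemma 3.2, these points lie in one regular set, and the edges of $W^*$ stay bounded away from zero. Run the proof of Theorem 4.2 from $S=\operatorname{supp}W^*$, with $\tau_0=1/\varepsilon$.

If $f$ is blocked by $S$, then $S\cup\{f\}$ contains a minimal completion of $W^*$ of the form $\{f\}$ or $\{f,e\}$. In the first case $r_f\ge c$, so $\int x_f\le C$. In the second case $r_e\ge cx_f$, so (4) gives $\int x_f\le C\log\tau_k$. Thus (7) allows $T_k=\tau_k^{C'}$ and $\tau_{k+1}=T_k^{3M}$. The discarded volume is at most $m/T_0\le\varepsilon$. ∎

## 5 From Power Laws to Towers

Consider squared weights $y,u,v$ on a three-edge completion, with $uv\ll y\ll u,v$. The flow deletes $y$, but only at a rate of order $uv$. Meanwhile, a smaller edge that forms a two-edge completion with $y$ decays at a rate of order $y$. That edge can survive, reduced by a factor $\exp(-\Theta(y/uv))$. We arrange for the reduced edges to form the next such triple.

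**Theorem 5.1 (Tower lower bound).** *Let $K\ge2$. Let $h$ be a sharp constraint on the complete graph with $d=8K+2$ nodes, invariant under relabeling. There are a graph $F$ with $m=16K$ edges, two edges $z,z'$, and positive weights $W^\varepsilon\in\mathbb R^F$ of the form $W_e^\varepsilon=c_e\varepsilon^{a_e}$, with $a_e\in\{0,2,3,4\}$, such that the following holds.*

*For small $\varepsilon$, every feasibility trajectory starting entrywise within one percent of $W^\varepsilon$ converges to a DAG and satisfies*
$$W_z(t)\ge2W_{z'}(t)\qquad\text{for all }t\le\exp_{K-1}(1/\varepsilon),$$
$$0=W_z(\infty)<W_{z'}(\infty)\le1/\exp_K(1/\varepsilon).$$
*In particular, $T_{\rm sel}\ge\exp_{K-1}(1/\varepsilon)$. The same holds for gradient descent with any fixed step size, with $t$ equal to the step size times the iteration count.*

These initial points lie in one regular set, so Corollary 4.3 applies to them. For NOTEARS and DAGMA, the worst-case tower height on $m=16K$ edges therefore lies between $m/16-1$ and $m$.

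**The graph.** There are $3K+2$ *light* edges. Stage $k\le K$ consists of $y_k,u_k,v_k$, and stage $K+1$ consists of $z,z'$. Each light edge $e$ runs between two nodes of its own, $e^-\to e^+$. Add nodes $p_2,\dots,p_K$ and $q_2,\dots,q_K$, and the following *heavy* edges.

1. *Links* $e^+\to f^-$ for $(e,f)=(y_k,u_k),(u_k,v_k),(v_k,y_k)$, and for the six ordered pairs of distinct edges in $\{y_K,z,z'\}$.
2. *Lines* $p_2\to\dots\to p_K$ and $q_K\to\dots\to q_2$, together with $y_j^+\to p_{j+1}$ and $q_{j+1}\to y_j^-$ for $j<K$.
3. *Taps* $p_k\to e^-$ and $e^+\to q_k$ for each light edge $e$ outside stage 1. Here $k$, the *position* of $e$, is the smaller of its stage and $K$.

The edge count is $(3K+2)+(3K+6)+(4K-6)+(6K-2)=16K$.

**The weights.** Give $u_1,v_1$ weight $\varepsilon^2$, give $y_1$ weight $\varepsilon^3$, give $z$ weight $3\varepsilon^4$, and give all other light edges weight $\varepsilon^4$.

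Heavy edges have squared weight $\theta$, a small constant, with two exceptions. The link $y_K^+\to z^-$ has squared weight $2\theta$. The tap $p_k\to e^-$ has squared weight $w_e\theta^{1+3(K-k)}$, where $w_e=2,2,3,4,5$ for edges of type $u,v,y,z,z'$ respectively.

Let $x^0$ be the heavy part of $x(0)$. Put $\kappa_G=4\partial_G\Phi(x^0)$, and write $\kappa_{j,e}$ when $G=\{y_j,e\}$.

**Lemma 5.2 (Completions and rates).** *The heavy graph is acyclic. Its minimal completions are the triples $\{y_k,u_k,v_k\}$, the pairs $\{y_j,e\}$ with $e$ in a stage after $j$, and $\{z,z'\}$. For small enough $\theta$, throughout the one-percent box and for $j<K$,*
$$\max(\kappa_{j,u_{j+1}},\kappa_{j,v_{j+1}})<\kappa_{j,y_{j+1}}<\kappa_{j,u_{j+1}}+\kappa_{j,v_{j+1}},\tag{8}$$
$$\kappa_{j,y_{j+1}}<\kappa_{j,e}\quad\text{for every }e\text{ in a stage after }j+1,\tag{9}$$
$$\kappa_{j,z}<\kappa_{j,z'},\qquad\text{whereas}\qquad\kappa_{K,z}>\kappa_{K,z'}.\tag{10}$$

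*Proof.* In the heavy graph, each $e^+$ is a source, each $e^-$ is a sink, and no edge joins the two lines. So it is acyclic. A heavy path from $e^+$ to $f^-$ is either a link or runs along a line. The second kind exists exactly when one of $e,f$ is some $y_j$ with $j<K$ and the other is in a later stage. In every case the path is unique.

Connections between different stages thus run in both directions. Within a stage, the only cycle is the triple, or $\{z,z'\}$. This gives the list of completions and shows that each completion $G$ closes a unique cycle $\Gamma$.

As a function of $x^0$, the derivative $\partial_G\Phi(x^0)$ vanishes whenever a heavy edge of $\Gamma$ does. The integral formula in Lemma 3.1 then gives
$$\kappa_G=\big(4\partial_\Gamma\Phi(0)+O(\theta)\big)(x^0)^{\Gamma\setminus G}.$$
By sharpness and relabeling invariance, $\partial_\Gamma\Phi(0)$ is positive and depends only on $|\Gamma|$.

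For $j<K$ and $e$ at position $k>j$, the cycle has length $2(k-j)+4$. Its unperturbed heavy product is $w_e\theta^{3K-k-2j+2}$. A later position therefore dominates an earlier one as $\theta\to0$.

Two such cycles at the same position differ in two heavy edges each. Their rates are in the ratio of the $w_e$ up to a factor $(1.01/0.99)^4(1+O(\theta))<1.09$. Likewise, $\kappa_{K,z}/\kappa_{K,z'}$ equals 2 up to that factor. The values $2,2,3,4,5$ now give (8)–(10). ∎

Fix such a $\theta$. From now on, $o(1)$ refers to $\varepsilon\to0$, uniformly in time and over the box. Constants may depend on $K$ and $h$. The name of a light edge also denotes its squared weight.

**Lemma 5.3 (Cascade).** *Suppose that positive light coordinates start in the one-percent box and satisfy*
$$-\frac{\dot x_e}{x_e}=(1+o(1))\sum_{G\ni e}\kappa_Gx^{G\setminus e}+\xi_e(t),\qquad\int_0^\infty|\xi_e|=o(1).\tag{11}$$
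*Then $z\ge4z'$ until time $\exp_{K-1}(1/\varepsilon)$, and $0=z(\infty)<z'(\infty)\le\exp_K(1/\varepsilon)^{-2}$.*

*Proof.* Multiplying $x_e$ by $\exp\int_0^t\xi_e=1+o(1)$ removes $\xi_e$, and the estimates below have room for this factor. We may thus assume that $\xi_e=0$, so all coordinates decrease.

The set $D=\{y_1,\dots,y_K,z\}$ meets every completion. Hence $-\dot x_e\le-2\sum_{f\in D}\dot x_f$, and
$$x_e(t)-x_e(\infty)\le2\sum_{f\in D}x_f(t).\tag{12}$$

Let $P_k=\sum_{j<k}y_j$, and let $R_k$ be the sum of all coordinates in stages after $k$. For $k\le K$ we construct times $t_k$ and scales $\lambda_k\to\infty$ with two properties.

- **(A$_k$)** At time $t_k$, the ratios $y_k/u_k$, $y_k/v_k$, $u_kv_k/y_k$ and $R_k/y_k$ are at most $e^{-c\lambda_k}$. Every coordinate in stage $k$ or later is at least $e^{-C\lambda_k}$.
- **(B$_k$)** $P_k(t_k)\le y_k(t_k)$ and $\int_{t_k}^\infty P_k=o(1)$.

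Initially $u_1,v_1\asymp\varepsilon^4$, $y_1\asymp\varepsilon^6$, and the other coordinates are of order $\varepsilon^8$. Both properties hold with $t_1=0$ and $\lambda_1=\log(1/\varepsilon)$.

*The next scale.* Assume (A$_k$) and (B$_k$). By (12), $u_k$ and $v_k$ lose at most $6y_k(t_k)$ after $t_k$, so they change by a factor $1+o(1)$. Define
$$\rho_k=\kappa_{\{y_k,u_k,v_k\}}\,u_k(t_k)v_k(t_k),\qquad\lambda_{k+1}=\frac{y_k(t_k)}{\rho_k},\qquad t_{k+1}=t_k+\frac{\lambda_{k+1}^2}{\rho_k}.$$
Both $1/\rho_k$ and $\lambda_{k+1}$ lie in $[e^{c\lambda_k},e^{C\lambda_k}]$. For $t\ge t_k$ and $e$ in a later stage, the list of completions gives
$$-\frac{\dot y_k}{y_k}=(1+o(1))\rho_k+O(P_k+R_k),\qquad-\frac{\dot x_e}{x_e}=(1+o(1))\kappa_{k,e}y_k+O(P_k+R_k).\tag{13}$$
Both $O$-terms are nonnegative.

*The later stages are negligible.* While $t-t_k\le1/\rho_k$ and $\int_{t_k}^tR_k\le1$, the first equation gives $y_k\ge cy_k(t_k)$. The second then gives
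$$R_k(t)\le R_k(t_k)\exp\big(-cy_k(t_k)(t-t_k)\big).$$
Its integral is at most $CR_k(t_k)/y_k(t_k)=o(1)$. So the estimate persists until $t-t_k=1/\rho_k$, when $R_k\le e^{-c\lambda_{k+1}}$. Since $R_k$ decreases and $t_{k+1}-t_k\le e^{C\lambda_k}$,
$$\int_{t_k}^{t_{k+1}}R_k=o(1).\tag{14}$$

*The inductive step.* Integrating (13) with (14) and (B$_k$) gives $\int_{t_k}^{t_{k+1}}y_k=(1+o(1))\lambda_{k+1}$. Since $\lambda_k=o(\lambda_{k+1})$, every later edge satisfies
$$-\log x_e(t_{k+1})=(\kappa_{k,e}+o(1))\lambda_{k+1}.\tag{15}$$
For $k<K$, inequalities (8) and (9) turn this into (A$_{k+1}$).

Each $y_j$ with $j\le k$ decays after $t_j$ at a rate of at least $\rho_j/2\ge\rho_k/2$. Therefore
$$P_{k+1}(t)\le\exp\big(-\lambda_{k+1}^2/2-\rho_k(t-t_{k+1})/2\big)\qquad(t\ge t_{k+1}).\tag{16}$$
For $k<K$, this and (15) give (B$_{k+1}$).

*The height.* We have $\lambda_2\asymp\varepsilon^{-2}$ and $\lambda_{k+1}\ge e^{c\lambda_k}$. By induction,
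$$\lambda_k\ge\exp_{k-2}(1/\varepsilon)^{3/2}\qquad(2\le k\le K+1).\tag{17}$$

*The early ranking.* The first part of (10) gives $\frac d{dt}\log(z'/z)\le C(y_K+z+z')$. On $[t_k,t_{k+1}]$ with $k<K$, the right side is at most $CR_k$. By (14), its integral up to $t_K$ is $o(1)$. Afterwards it is at most $e^{-c\lambda_K}$. The integral thus remains $o(1)$ for a further time $e^{c\lambda_K/2}\ge\exp_{K-1}(1/\varepsilon)$. Since $z(0)\ge8z'(0)$, the first claim follows.

*The final ranking.* At $t_{K+1}$, equations (10), (15) and (16) give $P_{K+1}+z=o(z')$. By (12), $z'$ has a positive limit. The completion $\{z,z'\}$ then forces $z\to0$. The bound on $z'(\infty)$ follows from (15) and (17). ∎

*Proof of Theorem 5.1.* Lemma 3.2 gives $\int h=O(\varepsilon^4)$ and keeps $x$ within $O(\varepsilon^4)$ of $x^0$. This is uniform over the compact box of heavy weights. Lemma 3.3 gives convergence. By Lemma 3.1(a), every light edge satisfies
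$$-\dot x_e/x_e=4\sum_{G\ni e}a_Gx^{G\setminus e}+O(h),\qquad4a_G=(1+o(1))\kappa_G.$$
This is (11), so Lemma 5.3 applies. Appendix A.2 treats gradient descent. ∎

The delay does not require a designed initial point. Data can steer continuation from the usual start into the same box.

**Corollary 5.4 (Least squares from zero).** *Take $h$ and $F$ from Theorem 5.1, and fix $\mu(t)=\mu_0e^{-\gamma t}$ with $\mu_0/\gamma$ large enough. For small $\varepsilon$, there is a nonempty open set of covariance matrices with the following property. For $\mathcal L(W)=\frac12\mathbb E\|X-W^\top X\|^2$ on $\mathbb R^F$, the trajectory of (1) from $W=0$ converges to a DAG and has $T_{\rm sel}\ge\exp_{K-1}(1/\varepsilon)$.*

The proof is in Appendix A.3.

## 6 Implications

A sharp constraint does choose among deletions. The initial points from which it deletes an unnecessary edge form a null set.

For the feasibility flow of a walk constraint, the choice also has a cost guarantee. Splitting closed walks into cycles gives $x(0)-x(\infty)=\sum_\Gamma\pi_\Gamma\mathbf 1_\Gamma$ with $\pi_\Gamma\ge0$. Every repair has initial squared weight at least $\sum_\Gamma\pi_\Gamma$. The selected repair has at most $\ell$ times that amount, where $\ell$ is the longest cycle length. This is the local-ratio argument of Demetrescu and Finocchi (2003) in continuous time.

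The completion orders do not determine when the choice becomes visible. For every $K$, the base DAG of Section 5 has completion sizes two and three, while the tower height grows with $K$. Multiplying the feasibility force by a penalty coefficient only changes the clock, so the integral of that coefficient must reach the same tower. The last surviving edge is also too small for any threshold of lower tower height to retain it.

These results concern exact arithmetic. They do not cover an $\ell_1$ term or a score of fixed weight, and a minimal repair need not be the causal graph. The upper bound holds for every $F$, but the lower bound uses a sparse candidate graph. Whether towers of unbounded height occur with probability $\varepsilon^{O(1)}$ under dense random initialization remains open.

## Appendix A Scores and Discrete Steps

### A.1 Proof of Theorem 4.4 for general $\mu$

We attach an asymptotic phase to each trajectory, as in center manifold theory (Carr, 1981). Fix a nonmaximal acyclic set $S$ and a point $W^*$ with support $S$. Write $W=(p,b)$, where $b$ collects the blocked edges. By Lemma 3.1(a), $\nabla^2h(W^*)=\operatorname{diag}(0,\Lambda)$ with $\Lambda$ positive diagonal. Choose $\omega>0$ with $\omega\le\gamma$ and $\Lambda\succeq\omega I$, and put $\vartheta=\omega/100$.

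Cut off $\nabla\mathcal L$ and the nonlinear part of $\nabla h$ outside a small ball about $W^*$. The system becomes
$$\dot p=f(p,b)+\mu g_1(p,b),\qquad\dot b=-\Lambda b+n(p,b)+\mu g_2(p,b).$$
Here $\|Df\|,\|Dn\|\le\vartheta$, the second derivatives of $f,n$ are bounded, and $g_1,g_2$ are bounded in $C^1$. Evenness of $h$ gives $n(p,0)=0$, so $\|D_pn\|\le C\|b\|$.

Start at an integer time $t_0$, put $\delta=\|b(t_0)\|+\mu_0e^{-\gamma t_0}$, and shift $t_0$ to zero. Let $\partial$ denote differentiation with respect to the initial value of $p$. Gronwall's inequality gives, in turn,
$$\|b\|\le C\delta e^{-\omega t/2},\qquad\|\partial(p,b)\|\le Ce^{2\vartheta t},\qquad\|\partial b\|\le C\delta e^{-\omega t/3}.$$
Hence $\mathcal E=f(p,b)-f(p,0)+\mu g_1$ satisfies $\|\mathcal E\|+\|\partial\mathcal E\|\le C\delta e^{-\omega t/3}$.

Let $\psi_t$ be the flow of $f(\cdot,0)$. Its first two derivatives are $O(e^{2\vartheta|t|})$, and
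$$\frac d{dt}\psi_{-t}(p(t))=D\psi_{-t}(p(t))\,\mathcal E(t).$$
So $\Pi=\lim_{t\to\infty}\psi_{-t}(p(t))$ exists in $C^1$, with
$$\|\partial\Pi-I\|\le C\delta,\qquad\|\psi_t(\Pi)-p(t)\|\le C\delta e^{-\omega t/4}.$$
For small $\delta$ and fixed initial $b$, the map $p\mapsto\Pi$ is thus a diffeomorphism.

Take a neighborhood $\mathcal U$ of $W^*$ much smaller than the cutoff ball, and take $t_0$ large. Suppose that a trajectory stays in $\mathcal U$ after $t_0$ and has limit support $S$. Then $\psi_t(\Pi)$ stays where the cutoff is inactive. It is a feasibility trajectory on $F$ minus the blocked edges, with the same limit. The set $S$ is nonmaximal in that graph, so $\Pi$ lies in a null set by the case $\mu=0$.

By Fubini's theorem, the corresponding values of $W(t_0)$ form a null set. So do the values of $W(0)$, because the time-$t_0$ map is a diffeomorphism onto its image. Countably many triples $(S,\mathcal U,t_0)$ cover all trajectories with a nonmaximal acyclic limit. ∎

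### A.2 Gradient descent in Theorem 5.1

Let $s$ be the sum of the light squared weights. Every completion has at least two edges, so $\partial_e\Phi=O(s)$ for all $e$. A step of size $\zeta$ multiplies $x_e$ by
$$(1-2\zeta\partial_e\Phi)^2=\exp\big(-(1+O(s))\,4\zeta\partial_e\Phi\big).$$
Interpolate $\log x$ linearly over time intervals of length $\zeta$. Within one interval, every coordinate changes by a factor $1+O(s)$. So do the $a_G$, the $x^G$ and $h$. Thus light edges satisfy
$$-\dot x_e/x_e=(1+O(s))\,4\sum_{G\ni e}a_Gx^{G\setminus e}+O(h),$$
and heavy edges satisfy $\dot x_e=O(h)$. As in Lemma 3.2, $\dot s\le-h$. Hence $\int h=O(\varepsilon^4)$, and $x$ converges while staying within $O(\varepsilon^4)$ of $x^0$. This gives (11). ∎

### A.3 Proof of Corollary 5.4

*The data.* Generate $X$ from the centered linear Gaussian model on the heavy DAG, with the heavy weights of $W^\varepsilon$. Give the noises unit variance. Make them uncorrelated, except that the noises at $e^-$ and $e^+$ have covariance $W_e^\varepsilon\operatorname{Var}(X_{e^-})$ for each light edge $e$.

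The node $e^+$ is not an ancestor of $e^-$, and $e^-$ is a sink. So the variance in this formula does not depend on the added correlations. Each $e^+$ has the single candidate parent $e^-$, with regression coefficient $W_e^\varepsilon$. At every other node, the noise is uncorrelated with the candidate parents. Hence
$$\nabla\mathcal L(W)=H(W-W^*),\qquad W^*=W^\varepsilon,\qquad cI\preceq H\preceq CI.$$
The matrix $H$ has one block for each child node, and every light edge is a block by itself. Below we use only this block form, the bounds on $H$, and the fact that $W^*$ is within $0.5\%$ of $W^\varepsilon$. These persist on an open set of covariances.

*Reaching the box.* Put $t_0=(10/\gamma)\log(1/\varepsilon)$. While the heavy weights are bounded and the light weights are $O(\varepsilon^2)$, every $\partial_e\Phi$ is $O(\varepsilon^4)$. On $[0,t_0]$, Gronwall's inequality keeps each block of $W$ within relative error $O(\varepsilon^4t_0)$ of
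$$\Big(I-\exp\Big(-H\int_0^t\mu\Big)\Big)W^*,$$
where the error is measured against the norm of that block of $W^*$. For large $\mu_0/\gamma$, the point $W(t_0)$ therefore lies in the one-percent box.

*After $t_0$.* We have $\mu(t)=\mu_0\varepsilon^{10}e^{-\gamma(t-t_0)}$ and $W_e(t_0)\ge c\varepsilon^4$. While $x$ remains near $x^0$, the heavy part of $x(t_0)$, we also have $|2\partial_e\Phi|\le\gamma/2$ and $\|\nabla\mathcal L\|\le C$. Variation of constants gives
$$W_e(t)\ge\tfrac12W_e(t_0)e^{-\gamma(t-t_0)/2}.$$
The score thus contributes $2\mu\,\partial_{W_e}\mathcal L/W_e=O(\varepsilon^6e^{-\gamma(t-t_0)/2})$ to $-\dot x_e/x_e$, and this has integral $o(1)$. The proof of Lemma 3.2 now gives $\int h=O(\varepsilon^4)$ and shows that $x$ converges within $o(1)$ of $x^0$. So (11) holds from $t_0$ on, and Lemma 5.3 applies. ∎

## Appendix B Relation to Prior Work

| Work | Result there | Difference here |
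|---|---|---|
| Wu et al. (2026) | Completion ideal, symmetric manifolds, and a power law on an isolated cycle | Arbitrary graphs, almost-sure selection, and tower height $\Theta(m)$ |
| Wei et al. (2020); Ng et al. (2022) | Degeneracy of the constraint and convergence of penalty methods to feasible points | The limit support and the time needed to identify it |
| Deng et al. (2023) | Global convergence of gradient-flow continuation on two nodes | Any dimension, with a minimal repair as the conclusion in place of score optimality |
| Wu and Li (2026) | Finite-time support identification through a proximal $\ell_1$ step | Smooth dynamics, with no step that creates zeros |
| Mooij and Kryven (2024) | Competitive Lotka–Volterra systems almost surely reach maximal independent sets | Their nonmaximal equilibria are linearly unstable, while ours are stable minimizers |
| Du et al. (2017); Li et al. (2021) | Chains of compounding delays for gradient descent and softmax policy gradient | The same broad design, with one exponential per stage and a matching order for the height |
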